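# CAN CAUSAL DISCOVERY FOUNDATION MODELS LEARN THEIR IDENTIFYING ASSUMPTIONS FROM ONE LARGE GRAPH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ideally pretrained causal discovery model selects the graphs whose simulated distributions are closest to the data in KL divergence. These graphs can be wrong when the simulator is misspecified, and existing guarantees beyond Markov equivalence require a suitable mechanism family to be chosen in advance. We show that on large graphs this choice can be left to the data. We consider sparse DAGs on $d$ observed variables whose mechanisms are drawn independently, given their in-degrees, from an unknown nonparametric law. We assume regular positive densities, an averaged form of faithfulness, and a locally determined equivalence class. For every common in-degree, we also require a positive fraction of nodes whose edges are all compelled. We construct one pretraining prior, depending only on $d$, for which every KL-best-fitting graph makes at most twice as many edge errors as a minimax oracle, up to $o_P(d)$. The oracle knows the mechanism law, the Markov equivalence class, and the exact observational distribution. Posterior samples satisfy the same bound once the sample size exceeds $\log d$ by a slowly diverging factor. On sparse Erdős–Rényi DAGs with regular, faithful mechanisms, the prior recovers all but $o_P(d)$ edges whenever any method tailored to the true law can. The factor two is optimal for KL-best-fitting graphs, and $O(\log d)$ observations do not suffice.

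## 1 INTRODUCTION

Conditional independences determine a causal DAG only up to Markov equivalence (Verma & Pearl, 1990). Orienting the remaining edges requires an asymmetry between cause and effect, such as linearity with non-Gaussian noise or nonlinear additive noise (Shimizu et al., 2006; Peters et al., 2014). Causal discovery foundation models acquire such an asymmetry from the simulator used in pretraining. Their reliability therefore depends on how that simulator relates to the system being studied.

Two lines of theory address this dependence. The first builds the simulator from identifiable families and proves recovery within them (Chen et al., 2026; Qiao et al., 2026). The second studies what happens outside the simulator. Montagna et al. (2025) find that bivariate models fail on unseen mechanism classes, and conclude that pretraining moves the identifying assumptions into the training data. Anonymous (2027) proves that the graph posterior concentrates on the *KL-best-fitting graph set*. That paper notes that this set need not contain the truth and leaves the design of broader priors open.

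Is there a single prior whose KL-best-fitting graphs are accurate without knowing which asymmetry is present? Can it also exploit asymmetries that belong to no known identifiable family?

For two variables the answer is no, because every asymmetry has a mirror image. We show that the answer changes for large graphs whose mechanisms come from a common population. Conditional independences already determine the parents of many nodes, which we call *anchors*. The conditional distributions of the anchors are correctly oriented examples of the system's own mechanisms. They reveal the mechanism law, and with it whatever asymmetry that law has. A simulator can make use of this by drawing a new mechanism library for every task and sharing it across the nodes of that task.

We make three contributions. The first two hold under the regularity, sparsity, locality, anchor, and faithfulness conditions of Section 3.1.

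**(1)** We prove an identification theorem. Consider any model that fits the observational distribution, is as sparse as the truth, and uses its mechanisms homogeneously. Its structural error is asymptotically at most twice that of an oracle that knows the true mechanism law.

**(2)** We construct a finitely supported prior whose KL-best-fitting graphs attain this bound. Its posterior samples do so with slightly more than $\log d$ observations.

**(3)** We show that the guarantee fails for simulators with a fixed library, for general graphs without anchors, and with $O(\log d)$ observations.

## 2 RELATED WORK

**Identifiability beyond Markov equivalence.** Classical results fix a functional class (Shimizu et al., 2006; Peters et al., 2014). Peters & Bühlmann (2014) use homogeneity across nodes, in the specific form of equal noise variances in a linear Gaussian model. Guo et al. (2023) avoid functional restrictions by observing many environments. Dhir et al. (2024) relate the error of Bayesian orientation to the overlap between the data distributions that a given prior induces in the two directions. Our oracle risk measures a similar overlap, but the prior defining it is unknown to our learner, which sees one environment.

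**Supervised causal discovery.** Lopez-Paz et al. (2015) treat orientation as classification of distributions, with labelled pairs supplied from outside. Hill et al. (2019) use known causal relations within a system as labels for the others. Dai et al. (2021) restrict supervision to structures identified by conditional independence. In our setting the labels come from the test distribution itself.

**Misspecified graph posteriors.** Anonymous (2027) and Flaxman et al. (2026) characterize large-sample targets for a given prior. Chaudhuri et al. (2025) obtain consistency under misspecified noise in linear models. We allow the entire mechanism law to be unknown and let the graph grow.

**Empirical Bayes through pretraining.** Learning a prior from parallel problems goes back to Robbins (1956). The closest precedent for our construction is Cannella et al. (2026), who show that pretraining on a prior over priors adapts to every bounded test prior in Poisson empirical Bayes. We take the hierarchical idea from this literature. The causal problem has a further obstacle: the factorization into parallel problems is unknown, and different mechanism laws can explain the same data with opposite arrows.

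## 3 A LARGE-GRAPH FRAMEWORK FOR MISSPECIFIED PRETRAINING

### 3.1 Test Worlds and Oracle Target

A *mechanism* with $k$ inputs is a conditional Lebesgue density $\eta(y\mid x)$, with $x\in\mathbb R^k$ and $y\in\mathbb R$. Let $\rho$ denote the standard Cauchy density and its distribution. For conditional densities with $p$ inputs and any number of outputs, define

$$\|F-F'\|=\iint |F(y\mid x)-F'(y\mid x)|\,dy\,\rho^{\otimes p}(dx).$$

This makes the $k$-input mechanisms a separable metric space $\mathcal M_k$.

A *world* consists of DAGs $G_0=G_{0,d}$ on $\{1,\dots,d\}$, possibly random, and a *mechanism law* $\mu=(\mu_k)_{k\ge0}$ that does not depend on $d$. Given $G_0$, the mechanisms and the observational density are

$$\eta_v\sim\mu_{|\mathrm{pa}(v)|}\ \text{ independently},\qquad p_0(x)=\prod_v\eta_v(x_v\mid x_{\mathrm{pa}(v)}).$$

Parents enter in increasing order of their labels. The dataset contains $n$ i.i.d. observations from $P_0=P_{G_0,\eta}$. All limits are as $d\to\infty$.

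Appendix A.1 states four assumptions precisely:

- **Regularity (A.1).** Mechanisms are positive, bounded, and Hölder continuous with unknown constants. The variables have a logarithmic moment.
- **Sparsity and locality (A.2).** Degrees have a bounded second moment, and the equivalence class near most nodes is determined locally.
- **Anchors (A.3).** Every non-negligible in-degree is represented by anchors making up a positive fraction of the nodes.
- **Faithfulness (A.4).** Few nodes have nearly invisible edges or unshielded triples.

No linear, additive, or parametric form is assumed, and $\mu$ need not make the graph identifiable.

Write $|G|$ for the number of edges of $G$. The structural Hamming distance $\mathrm{SHD}$ counts node pairs on which two graphs differ. The *oracle risk* is

$$R^\star=\inf_{\widehat G}\ \max_{H\in[G_0]_{\mathrm{MEC}}}\ \mathbb E\,\mathrm{SHD}\big(\widehat G(P_{H,\eta}),H\big).$$

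Here $\eta$ is drawn from $\mu$ given $H$. The infimum is over randomized measurable maps from distributions to directed graphs, which may depend on $\mu$ and on the Markov equivalence class $[G_0]_{\mathrm{MEC}}$. Thus $R^\star$ is the minimax error of a learner with the correct simulator and unlimited data.

### 3.2 Identification from a Single Graph

An edge is *compelled* if it has the same direction throughout the equivalence class, and *reversible* otherwise. The *chain components* are the connected components formed by reversible edges. An *anchor* is a node that forms a chain component by itself.

All nodes of a chain component $\tau$ have the same parents outside $\tau$, denoted $\mathrm{pa}(\tau)$. List $\tau\cup\mathrm{pa}(\tau)$ in increasing order. The *type* $s$ of $\tau$ records which positions belong to $\tau$ and the undirected graph on those positions. Its *orientation* $o$ is the binary vector recording the directions of the internal edges. The pair $(s,o)$ determines the in-degree $k_v$ of every $v\in\tau$. For a mechanism law $w$, put $w_{s,o}=\bigotimes_{v\in\tau}w_{k_v}$.

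**Theorem 3.1 (Identification by homogeneous mechanisms).** *Suppose that Assumptions A.1–A.4 hold. Let $(G',\eta')$ be a causal model and $w$ a mechanism law, all possibly random and dependent on $d$ and on the truth. Suppose that:*

1. $\mathrm{KL}(P_0\|P_{G',\eta'})=o_P(d)$;
2. $|G'|\le |G_0|+o_P(d)$;
3. *for every fixed $(s,o)$ and bounded continuous $f$,*
$$\sum_{\tau}\Big[f(\eta'_\tau)-\int f\,dw_{s,o}\Big]=o_P(d),$$
*where the sum is over chain components of $G'$ with type $s$ and orientation $o$.*

*Then*

$$\mathrm{SHD}(G',G_0)\le 2R^\star+o_P(d).\tag{1}$$

The third condition does not mention $\mu$, so a simulator can enforce it without knowing the world. The first two conditions force $G'$ to share almost all anchors with $G_0$. The anchors then force $w$ toward $\mu$. Consequently, a rule that predicts the true orientations from $P_0$ also predicts those of $G'$. The proof is in Appendix B.

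## 4 METHOD

### 4.1 A Simulator with a Resampled Library

Choose integers $\Delta=\Delta_d\to\infty$ with $\Delta^4\le\log\log\log d$ for large $d$. Put $K=2^{\Delta^2}$ and $\kappa=\Delta^{-1/2}$. Partition $\mathbb R$ into $K$ intervals of equal $\rho$-probability, called bins.

For $k\le\Delta$, the finite *dictionary* $\mathcal D_k$ contains all mechanisms $a(x,y)\rho(y)$ such that $a$ is constant on products of bins, takes values in $K^{-1}\mathbb Z$, and is at least $1/\Delta$. With $D=\max_k|\mathcal D_k|$, we have $D\le K^{2K^{\Delta+1}}$ and hence $D^\Delta=d^{o(1)}$.

The prior $\Pi_d$ generates a task as follows.

**Graph.** Draw a uniform node order. Each node chooses a uniform feasible number of parents, at most $\Delta$, and then a uniform set of that many predecessors.

**Library.** For each $k\le\Delta$, draw $w_k$ uniformly from the probability vectors on $\mathcal D_k$ with entries in $d^{-1}\mathbb Z$.

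**Mechanisms.** Draw $\eta'_v\sim w_{|\mathrm{pa}(v)|}$ independently. Let $N_{s,o}$ count chain components with type $s$ and orientation $o$, and let $N_{s,o,\xi}$ count those carrying the mechanism tuple $\xi$. Redraw the mechanisms until they are *balanced*, meaning that

$$|N_{s,o,\xi}-N_{s,o}\,w_{s,o}(\xi)|\le d^{2/3}\tag{2}$$

for all $(s,o,\xi)$ with at most $\Delta$ nodes in the component. There are $d^{o(1)}$ constraints, so by Hoeffding's inequality the first draw is accepted with probability tending to one.

**Observations.** Sample in topological order. In each observation, a node with $k$ parents is set to zero with probability $1-e^{-\kappa k}$, and otherwise follows its mechanism.

The last step makes each edge cost exactly $\kappa$ on continuous test data. The KL divergence from $P_0$ to the simulated distribution is

$$J(G',\eta')=\mathrm{KL}(P_0\|P_{G',\eta'})+\kappa|G'|.\tag{3}$$

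The KL-best-fitting graph set $\mathcal E_0$ consists of the graphs of the minimizers of $J$ over the support of $\Pi_d$.

### 4.2 Recovery under an Unknown Mechanism Law

**Theorem 4.1 (Oracle inequality for one pretraining prior).** *In every world satisfying Assumptions A.1–A.4,*

$$\max_{G'\in\mathcal E_0}\mathrm{SHD}(G',G_0)\le 2R^\star+o_P(d).$$

*Moreover, for any sample sizes $n\ge\Delta^8\log d$, a draw $G'$ from the graph posterior of $\Pi_d$ satisfies (1).*

Since $\Delta$ may grow arbitrarily slowly, any sequence with $n/\log d\to\infty$ can be accommodated. The prior has finite support and finite KL divergence from $P_0$, so it meets the compactness and support conditions of Anonymous (2027). Under that paper's conditions on the network class, its Theorem 3.7 shows that a pretrained network concentrates on $\mathcal E_0$ in the iterated limit of many tasks and many observations.

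An *Erdős–Rényi DAG* includes each node pair independently with probability $c/d$ and orients the edges by a uniform order. For these graphs, all remaining conditions concern $\mu$.

**Corollary 4.2 (Recovery whenever recovery is possible).** *Let $G_0$ be an Erdős–Rényi DAG with fixed $c>0$. Suppose that $\mu$ satisfies Assumption A.1(a), is faithful on forests as defined in Appendix A.1, and almost surely satisfies $\int|y|\,\eta(y\mid x)\,dy\le L(1+\|x\|_1)$. Then Assumptions A.1–A.4 hold, and the following are equivalent:*

1. *Some estimator that knows $\mu$ and $P_0$ has error $o_P(d)$.*
2. *The largest error of a graph in $\mathcal E_0$ is $o_P(d)$.*
3. *For $n\ge\Delta^8\log d$, a posterior draw under $\Pi_d$ has error $o_P(d)$.*

**Identifiable families.** The corollary covers linear mechanisms with Laplace noise, for any law of bounded nonzero coefficients and of scales in a compact subset of $(0,\infty)$ (Appendix D.2). The same prior covers every other law that meets these conditions and permits recovery, even if no identifiability theorem for it is known.

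### 4.3 Plain Hierarchical Pretraining

Balancing and zero insertion allow arbitrarily large $n$ and an unknown graph distribution. In a more restricted regime, resampling the library is enough.

**Theorem 4.3 (Resampling the library suffices).** *Suppose that Assumptions A.1–A.4 hold, together with the following conditions.*

- *$G_0$ has a known law $\Gamma_d$, with in-degrees at most a fixed $\bar k$. For some numbers $m_d$ and every $\epsilon>0$, the event $\big||G_0|-m_d\big|>\epsilon d$ has probability $e^{-\Omega(d)}$.*
- *Each $\mu_k$ is carried by a known class $\Theta_k$ on which $|\log(\eta/\rho)|\le L$. For some $\gamma>0$ and all $\epsilon\in(0,1)$, this class contains an $\epsilon$-net of size at most $\exp(L\epsilon^{-\gamma})$ for the distance $\|\log\eta-\log\eta'\|_\infty$.*

*Consider the simulator that draws a graph from $\Gamma_d$, draws $\lceil\sqrt d\rceil$ library entries for each $k$ independently and uniformly from such an $n^{-2}$-net, and gives each node an independent uniform library entry. If $\log d\ll n\ll(\log d)^{1+1/\gamma}$, its posterior draws satisfy (1).*

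The graph conditions hold for Erdős–Rényi DAGs in which each node keeps at most $\bar k\ge2$ of its parents. The entropy condition allows Hölder balls in Cauchy-quantile coordinates.

## 5 LIMITS OF ADAPTATION

**Proposition 5.1 (Lower bounds).** *Let $d$ range over multiples of six.*

**(a) Fixed libraries fail.** *There are two worlds satisfying A.1–A.4, with $R^\star=0$, that have the following property. Take any simulator whose graph law is invariant under relabelling and whose mechanisms are independent given the graph, with laws depending only on in-degree. For every $n$, its posterior draw has expected error at least $d/24$ in one of the two worlds.*

**(b) Anchors cannot be omitted.** *There are two worlds satisfying A.1, A.2, and A.4, with $R^\star=0$, such that every estimator based on $P_0$ has expected error at least $d/4$ in one of them.*

**(c) Logarithmic samples do not suffice.** *For every $C$, there is a world satisfying A.1–A.4, with $R^\star=0$, in which every estimator using $n\le C\log d$ observations has error above $d/10$ with probability at least $1/2$ for large $d$.*

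**(d) The factor two is optimal for $\mathcal E_0$.** *For every sequence of pretraining priors, some world satisfying A.1–A.4 has $R^\star=d/12$ and a KL-best-fitting graph with error at least $d/6$.*

## 6 LIMITATIONS AND CONCLUSION

Under Assumptions A.1–A.4, a large causal system supplies the examples needed to learn its own cause–effect asymmetry, and one pretraining prior can use them. The conclusion rests on a substantive assumption: anchors and other nodes of the same in-degree draw their mechanisms from the same population. We also exclude hidden confounders.

The results are asymptotic, allow $o_P(d)$ additional errors, and use very slowly growing tuning parameters. They describe the statistical target of pretraining and do not bound the network size or the number of tasks needed to reach it. Their design implication is that simulators should vary the mechanism population between tasks and share it within each task.

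## A TECHNICAL ASSUMPTIONS AND AUXILIARY RESULTS

### A.1 Assumptions on the Test World

The constants $L\ge1$ and $\alpha\in(0,1]$ depend on the world and are unknown to $\Pi_d$. We write $\mathbb E_0$ for expectation under the realized $P_0$, and $\mathbb E$ for expectation over all randomness. Degrees and distances refer to the skeleton of $G_0$.

**Assumption A.1 (Regular mechanisms).**

(a) For every $k$, $\mu_k$-almost every mechanism satisfies $0<\eta\le L$ and is $\alpha$-Hölder in $(x,y)$ for the maximum norm, with constant $L^{k+1}$.

(b) $d^{-1}\sum_v\mathbb E\log^2(2+|X_v|)\le L$.

Let $B_r(\tau)$ be the set of nodes within distance $r$ of $\tau$. A chain component is *$r$-local* if $|\tau\cup\mathrm{pa}(\tau)|\le r$ and every edge between $\tau$ and its complement is compelled in the induced DAG $G_0[B_r(\tau)]$.

**Assumption A.2 (Sparsity and locality).** We have $d^{-1}\sum_v\mathbb E\deg(v)^2\le L$ and

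$$\lim_{r\to\infty}\limsup_{d\to\infty}\ d^{-1}\,\mathbb E\,\#\{\text{nodes outside $r$-local components}\}=0.$$

Call a random set of nodes *negligible* if its size is $o_P(d)$, or equivalently if its expected size is $o(d)$.

**Assumption A.3 (Anchors).** For each $k$, either the nodes with $k$ parents form a negligible set, or there is $c_k>0$ such that, with probability tending to one, at least $c_kd$ anchors have $k$ parents. In the second case we call $k$ *anchored*.

For $u\ne v$ and $S$ containing neither, call $(u,v,S)$ a *short connection* in either of two cases:

- $u$ and $v$ are adjacent;
- they are the ends of an unshielded triple whose middle node is a collider in $S$ or a non-collider outside $S$.

These are dependences required by adjacency- and orientation-faithfulness (Ramsey et al., 2006). A node $v$ is *$(t,\lambda)$-weak* if some short connection $(u,v,S)$ with $|S|\le t$ has conditional mutual information $I(X_u;X_v\mid X_S)<\lambda$ under $P_0$.

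**Assumption A.4 (Averaged faithfulness).** For every $t$,

$$\lim_{\lambda\downarrow0}\limsup_{d\to\infty}\ d^{-1}\,\mathbb E\,\#\{(t,\lambda)\text{-weak nodes}\}=0.$$

No uniform lower bound on edge strength is required. We call $\mu$ *faithful on forests* if, on each finite DAG whose skeleton is a forest, all short connections almost surely have positive conditional mutual information.

### A.2 Auxiliary Results

We use three standard facts about equivalence classes.

- Two DAGs are equivalent exactly when their skeletons and v-structures agree (Verma & Pearl, 1990). Hence an edge compelled in an induced subgraph is compelled in the whole graph.
- The nodes of a chain component share their outside parents, and all edges inside it are reversible. The equivalent DAGs are obtained by choosing, separately in each component, any acyclic orientation without v-structures (Andersson et al., 1997; Hauser & Bühlmann, 2012). We call these orientations *admissible*.
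- Equivalent DAGs are connected by covered-edge reversals (Chickering, 1995). Such a reversal exchanges two in-degrees, so the multiset of in-degrees in a component depends only on its type.

By Cauchy–Schwarz, any random node set $Z$ satisfies

$$\mathbb E|Z|\le\epsilon d\quad\Longrightarrow\quad\mathbb E\sum_{v\in Z}\deg(v)\le\sqrt{L\epsilon}\,d.\tag{4}$$

Thus a negligible set touches $o_P(d)$ edges, and its neighborhoods of fixed radius are negligible. Applying (4) to $\{u:|X_u|>T\}$ and using A.1(b) gives, for $T\ge2$ and a constant $C$,

$$\frac1d\sum_v\Pr\Big(\max_{u\in\{v\}\cup\mathrm{pa}(v)}|X_u|>T\Big)\le\frac{C}{\log T}.\tag{5}$$

**Lemma A.5 (Change of input distribution).** *Suppose that A.1 and A.2 hold, and fix $p$. For each chain component with $p$ outside parents, let $h_\tau:\mathbb R^p\to[0,1]$ be a possibly random measurable function. If $\sum_\tau\mathbb E_0h_\tau(X_{\mathrm{pa}(\tau)})=o_P(d)$, then $\sum_\tau\int h_\tau\,d\rho^{\otimes p}=o_P(d)$.*

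*Proof.* Fix $\epsilon>0$. Given sequences $T_j\uparrow\infty$ and $b_j>0$, call a node $u$ *tame* if, for every $j\ge1$,

$$P_0(\|X_{\mathrm{pa}(u)}\|_\infty>T_j)\le2^{-j},\qquad \inf_{\|(x,y)\|_\infty\le T_j}\eta_u(y\mid x)\ge b_j.$$

By (5) and Markov's inequality, we can choose $T_j$ so that the first condition fails on an expected fraction of nodes at most $\epsilon2^{-j-1}$, for all $d$. In-degrees are tight and mechanisms are positive and continuous, so we can choose $b_j$ to give the same bound for the second condition. The expected fraction of nodes that are not tame is then at most $\epsilon$.

We claim that for each $\zeta>0$ there is $\delta_p(\zeta)>0$, independent of $d$, with the following property. For every set $S$ of $p$ tame nodes and every measurable $h:\mathbb R^S\to[0,1]$,

$$\mathbb E_0h(X_S)\le\delta_p(\zeta)\quad\Longrightarrow\quad\int h\,d\rho^{\otimes p}\le\zeta.$$

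For $p=0$, take $\delta_0(\zeta)=\zeta$. For $p\ge1$, let $u$ be last in $S$ in a topological order, and put $h_j=\int_{-T_j}^{T_j}h\,\rho(dx_u)$. Conditioning on the non-descendants of $u$ and using $\rho\le1$ gives

$$\mathbb E_0h\ge b_j\,(\mathbb E_0h_j-2^{-j}).$$

Let $\delta=\delta_{p-1}(\zeta/2)$. Choose $j$ with $2^{-j}\le\delta/2$ and $\rho(|y|>T_j)\le\zeta/2$. Then $\delta_p(\zeta)=b_j\delta/2$ proves the claim.

By (4), the expected number of components with a parent that is not tame is at most $\sqrt{L\epsilon}\,d$. Only $o_P(d)$ components have $\mathbb E_0h_\tau>\delta_p(\epsilon)$. Every other component contributes at most $\epsilon$. Let $\epsilon\downarrow0$. □

For a component with type $s$ and orientation $o$, let $\Phi_{s,o}(\eta_\tau)=\prod_{v\in\tau}\eta_v$. This is the conditional density $F_\tau$ of $X_\tau$ given $X_{\mathrm{pa}(\tau)}$.

The map $\Phi_{s,o}$ is continuous. Indeed, telescoping in topological order gives

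$$\|\Phi_{s,o}(\eta_\tau)-\Phi_{s,o}(\eta'_\tau)\|\le\sum_{v\in\tau}\int q_v(x)\,\|\eta_v(\cdot\mid x)-\eta'_v(\cdot\mid x)\|_{L^1}\,dx,$$

where $q_v$ is the density of the inputs of $v$ when the outside parents follow $\rho$ and the component follows $\eta_\tau$. As $\eta'_\tau\to\eta_\tau$, the inner norms are bounded by two and vanish in Cauchy measure, hence in $q_v$-measure.

Let $\nu_{s,o}$ be the image of $\mu_{s,o}$ under $\Phi_{s,o}$, and define

$$R_s=\inf_\varphi\ \max_{o\text{ admissible}}\int\|\varphi(F)-o\|_1\,\nu_{s,o}(dF).$$

Here $\varphi$ is measurable and has one coordinate in $[0,1]$ for each internal edge.

**Lemma A.6 (Decomposition of the oracle risk).** *Under A.1(a), $R^\star=\sum_\tau R_{s(\tau)}$, where the sum is over the chain components of $G_0$.*

*Proof.* For the upper bound, the oracle computes each $F_\tau$ from the distribution. It then orients the internal edges at random, with probabilities given by a nearly optimal $\varphi(F_\tau)$.

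For the lower bound, the risk is affine in $\varphi$ and there are finitely many orientations. By the minimax theorem, each type has a prior on its admissible orientations with Bayes risk $R_s$. Draw the orientations independently from these priors. The pairs $(o_\tau,F_\tau)$ are then independent, and the observational density is $\prod_\tau F_\tau$.

Fix an estimator. For each edge inside $\tau$, take the probability, given $F_\tau$, that the estimator outputs exactly the direction coded by one. This defines a rule $\varphi$. By independence, its Bayes risk is at most the estimator's expected error inside $\tau$. Summing over $\tau$ proves the bound. □

## B PROOF OF THE IDENTIFICATION THEOREM

*Proof of Theorem 3.1.* Write $\mathrm{pa}'(v)$ for the parents of $v$ in $G'$.

**Step 1: Skeletons and v-structures nearly agree.** This step is an averaged version of the sparsest-permutation argument (Raskutti & Uhler, 2018). Fix a topological order $\prec$ of $G'$. The chain rule gives

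$$\mathrm{KL}(P_0\|P_{G',\eta'})=\sum_v(I_v+D_v),\tag{6}$$

where the nonnegative terms are

$$I_v=I(X_v;X_{\prec v}\mid X_{\mathrm{pa}'(v)}),\qquad D_v=\mathbb E_0\,\mathrm{KL}\big(p_0(x_v\mid X_{\mathrm{pa}'(v)})\,\big\|\,\eta'_v(x_v\mid X_{\mathrm{pa}'(v)})\big).$$

Call a pair $u\prec v$ a *defect* if it is adjacent in $G_0$ but not in $G'$. Also call it a defect if it forms the ends of a triple $u-z-v$ that is unshielded in both graphs and a collider in exactly one.

For a defect, $(u,v,\mathrm{pa}'(v))$ is a short connection of $G_0$. This is immediate for a missing edge. If the triple is a collider in $G'$, then $z\notin\mathrm{pa}'(v)$ and $z$ is a non-collider in $G_0$. If it is not a collider in $G'$, then $u\prec v$ forces $z\in\mathrm{pa}'(v)$, and $z$ is a collider in $G_0$.

Moreover, $I(X_u;X_v\mid X_{\mathrm{pa}'(v)})\le I_v$. So for any $t$ and $\lambda$, the later endpoint $v$ has more than $t$ parents in $G'$, has $I_v\ge\lambda$, or is $(t,\lambda)$-weak. The number of later endpoints is therefore at most

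$$\frac{|G'|}{t}+\frac{\mathrm{KL}(P_0\|P_{G',\eta'})}{\lambda}+\#\{(t,\lambda)\text{-weak nodes}\}.$$

Let $d\to\infty$, then $\lambda\downarrow0$, and then $t\to\infty$. The later endpoints form a negligible set. By (4), so do the earlier endpoints, and $G'$ omits $o_P(d)$ adjacencies. By condition 2, it also adds only $o_P(d)$ adjacencies. Let $Z$ be the negligible set of all endpoints of defects and added adjacencies.

**Step 2: Chain components nearly agree.** Call a chain component $\tau$ of $G_0$ *matched* if it is also a chain component of $G'$, with the same adjacencies at its nodes and the same directions on its boundary edges. It then has the same outside parents and the same type in both graphs.

Suppose that $\tau$ is $r$-local and $B_r(\tau)\cap Z=\varnothing$. We show that $\tau$ is matched. Its nodes have the same neighbors in both graphs, and the two induced DAGs on $B_r(\tau)$ are equivalent. Hence the boundary edges keep their directions and are compelled in $G'$. The orientation $o'_\tau$ of $G'$ inside $\tau$ is admissible.

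Replacing $o'_\tau$ by any other admissible orientation preserves all v-structures of $G'$, because each outside parent is adjacent to every node of $\tau$. The replacement also preserves acyclicity. Otherwise, some directed path would leave a node $v\in\tau$ and reach an outside parent without using an internal edge. That parent points to $v$, which would give a cycle in $G'$ itself. Every internal edge takes both directions among the admissible orientations, so it is reversible in $G'$. Thus $\tau$ is matched.

For fixed $r$, the nodes within distance $2r$ of $Z$ form a negligible set. Letting $r\to\infty$ in A.2 shows that the nodes outside matched components form a negligible set. Unmatched components of either graph lie in this set. By (4) and Step 1,

$$\mathrm{SHD}(G',G_0)\le\sum_{\tau\text{ matched}}\|o_\tau-o'_\tau\|_1+o_P(d).\tag{7}$$

**Step 3: Conditional densities nearly agree.** For matched $\tau$, let $F'_\tau=\prod_{v\in\tau}\eta'_v$. Replacing $o_\tau$ by $o'_\tau$ in $G_0$ gives an equivalent DAG, to which $P_0$ is Markov. Hence

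$$F_\tau=\prod_{v\in\tau}p_0(x_v\mid x_{\mathrm{pa}'(v)}),\qquad \mathbb E_0\,\mathrm{KL}\big(F_\tau(\cdot\mid X_{\mathrm{pa}(\tau)})\,\|\,F'_\tau(\cdot\mid X_{\mathrm{pa}(\tau)})\big)=\sum_{v\in\tau}D_v.$$

Let $h_\tau(x)$ be the total variation distance between $F_\tau(\cdot\mid x)$ and $F'_\tau(\cdot\mid x)$, and set $h_\tau=0$ for unmatched components. Pinsker's inequality, Cauchy–Schwarz, and (6) give $\sum_\tau\mathbb E_0h_\tau=o_P(d)$. By Lemma A.5, for each fixed type $s$,

$$\sum_{\tau\text{ matched, of type }s}\|F_\tau-F'_\tau\|=o_P(d).\tag{8}$$

**Step 4: Anchors determine the library.** Fix an anchored $k$ and a bounded Lipschitz function $f$ on $\mathcal M_k$. Let $A$ and $A'$ be the sets of anchors with $k$ parents in $G_0$ and $G'$. By Step 2, they consist of the same matched anchors apart from negligible sets. The law of large numbers given $G_0$, then (8), and then condition 3 yield

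$$|A|\int f\,d\mu_k=\sum_{v\in A}f(\eta_v)+o_P(d)=\sum_{v\in A'}f(\eta'_v)+o_P(d)=|A|\int f\,dw_k+o_P(d).$$

Since $|A|\ge c_kd$ with probability tending to one, $\int f\,dw_k\to\int f\,d\mu_k$ in probability. On a separable metric space, countably many bounded Lipschitz functions determine weak convergence. Therefore $w_k\to\mu_k$ weakly in probability. It follows that $w_{s,o}\to\mu_{s,o}$ weakly in probability whenever all in-degrees of type $s$ are anchored.

**Step 5: Orientations.** Fix such a type $s$ and $\epsilon>0$. Bounded Lipschitz functions are dense in $L^1(\sum_o\nu_{s,o})$. After clipping to $[0,1]$, we obtain a Lipschitz rule $\varphi$ with risk at most $R_s+\epsilon$ under every admissible orientation. For a matched component of type $s$,

$$\|o_\tau-o'_\tau\|_1\le\|o_\tau-\varphi(F_\tau)\|_1+\|\varphi(F_\tau)-\varphi(F'_\tau)\|_1+\|\varphi(F'_\tau)-o'_\tau\|_1.$$

Let $N_s$ count the components of type $s$ in $G_0$. The corresponding count in $G'$ is $N_s+o_P(d)$. We sum the three terms separately.

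- The first sum is at most $N_s(R_s+\epsilon)+o_P(d)$, by the law of large numbers given $G_0$.
- The second sum is $o_P(d)$, by (8).
- For the third, apply condition 3 to the bounded continuous function $\|\varphi\circ\Phi_{s,o}-o\|_1$ for each $o$. By Step 4, its integral under $w_{s,o}$ converges to the risk of $\varphi$ under $\nu_{s,o}$. This sum is also at most $N_s(R_s+\epsilon)+o_P(d)$.

Now sum over the finitely many types with $|\tau\cup\mathrm{pa}(\tau)|\le r$ and only anchored in-degrees. By Lemma A.6, their contribution to (7) is at most $2R^\star+2\epsilon d+o_P(d)$. By A.2, A.3, and (4), the expected number of edges inside all other components is at most $(\epsilon_r+o(1))d$, where $\epsilon_r\to0$ as $r\to\infty$. Letting $r\to\infty$ and $\epsilon\downarrow0$ proves (1). □

## C PROOFS FOR THE PRETRAINING PRIORS

### C.1 Proof of Theorem 4.1

**Lemma C.1 (A balanced approximation).** *Under A.1 and A.2, the minimum of $J$ over the support of $\Pi_d$ is at most $\kappa|G_0|+O_P(d/\Delta)$.*

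*Proof.* We first round a mechanism $\eta$ with $k\le\Delta$ inputs. Fix a representative $x^*$ in each product of input bins, and for $x$ in that product set

$$\bar a(x,y)=K\int_{\text{bin of }y}\eta(y'\mid x^*)\,dy'.$$

Round the values of $(1-2/\Delta)\bar a+2/\Delta$ up or down to multiples of $1/K$, preserving their sum over output bins. Call the result $a$. For large $d$, the mechanism $[\eta]=a\rho$ belongs to $\mathcal D_k$.

Put $T=K^{\alpha/8}$. Every bin meeting $[-T,T]$ has length $O(T^2/K)$. On a product of such bins, A.1(a) bounds the oscillation of $\eta/\rho=\pi(1+y^2)\eta$ by

$$O(L^{\Delta+1}T^4K^{-\alpha})=O(L^{\Delta+1}K^{-\alpha/2})=o(1/\Delta).$$

Thus, for large $d$,

$$[\eta]\ge(1-2/\Delta)\,\eta\qquad\text{on }[-T,T]^{k+1}.\tag{9}$$

Construct $(G^\circ,\eta^\circ)$ from the truth as follows. A node with at most $\Delta$ parents keeps them and receives $[\eta_v]$. Every other node loses its incoming edges and receives the rounding of a fresh independent draw from $\mu_0$.

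Let $E_v$ be the event that $v$ has more than $\Delta$ parents, or that $v$ or one of its parents exceeds $T$ in absolute value. By A.2 and (5), $d^{-1}\sum_v\Pr(E_v)=O(\Delta^{-2})$. Outside $E_v$, (9) gives $\log(\eta_v/\eta_v^\circ)\le4/\Delta$. On $E_v$, the dictionary's lower bound gives

$$\log(\eta_v/\eta_v^\circ)\le\log(\pi L\Delta)+\log(1+X_v^2).$$

Summing over $v$ and using Cauchy–Schwarz with A.1(b), we obtain

$$\mathbb E\,\mathrm{KL}(P_0\|P_{G^\circ,\eta^\circ})=O(d/\Delta).$$

It remains to place this model in the support. Given $G_0$, its mechanisms are independent, with laws $w_k^*$ obtained by rounding $\mu_k$. Choose $w_k$ with positive entries in $d^{-1}\mathbb Z$, each within $2D/d$ of the corresponding entry of $w_k^*$. Replacing $w^*$ by $w$ changes each centering term in (2) by at most $2\Delta D=d^{o(1)}$. Hoeffding's inequality and a union bound show that (2) holds with probability tending to one. Since $|G^\circ|\le|G_0|$, the lemma follows from (3) and Markov's inequality. □

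*Proof of Theorem 4.1.* Consider any random support point with

$$J(G',\eta')\le\min J+3d/\Delta.\tag{10}$$

Since $1/\Delta=o(\kappa)$, Lemma C.1 gives

$$\mathrm{KL}(P_0\|P_{G',\eta'})+\kappa|G'|\le\kappa|G_0|+o_P(\kappa d).$$

Both terms on the left are nonnegative, $\kappa\to0$, and $|G_0|=O_P(d)$. Conditions 1 and 2 of Theorem 3.1 follow.

The point is balanced for some library $w$. Summing (2) over mechanism tuples bounds the expression in condition 3 by $\|f\|_\infty D^\Delta d^{2/3}=o(d)$. Hence (1) holds. Applying this to a minimizer of $J$ with the largest structural error proves the first assertion.

For the second assertion, it suffices to show that the posterior concentrates on (10). Each function $\log a$ has range of length at most $\log(K\Delta)\le2\Delta^2$. For large $d$, there are at most $d^{\Delta+2}$ choices of a node, a parent set, and a dictionary element. By Hoeffding's inequality, all their empirical means are within $1/\Delta$ of their $P_0$-means, except with probability at most

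$$2d^{\Delta+2}\exp\big(-n/(2\Delta^6)\big)=o(1).$$

On this event, the negative log-likelihood per observation of each support point is within $d/\Delta$ of $J$, up to a term common to all points.

Every support point has prior mass at least $d^{-4\Delta d}$ for large $d$. Indeed, its graph has mass at least $d^{-3\Delta d}$, a compatible library has mass at least $d^{-d}$, and the mechanism assignment has conditional mass at least $d^{-d}$. Comparing with a minimizer of $J$, the posterior mass outside (10) is at most

$$d^{4\Delta d}\,e^{-nd/\Delta}\le\exp\big(-(\Delta^7-4\Delta)\,d\log d\big)\longrightarrow0.\qquad\square$$

### C.2 Proof of Theorem 4.3

*Proof.* Let $Q$ be the simulator's joint law. Let $P_X$ and $Q_X$ be the laws of the whole dataset under the world and the simulator, averaged over graphs and mechanisms. Put $N=\lceil\sqrt d\rceil$. Any specified library has prior mass at least $\exp(-O(Nn^{2\gamma}))=e^{-o(d)}$.

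**Step 1: $\mathrm{KL}(P_X\|Q_X)=o(d)$.** We combine a random-codebook argument (Wyner, 1975) with a bound on the maximized likelihood (Shtarkov, 1987). Let $\ell_v(\xi)$ be the likelihood of column $v$ given its parent columns under mechanism $\xi$. Put $m_v=\int\ell_v\,d\mu_{|\mathrm{pa}(v)|}$. Given $G_0$, the dataset has density $\prod_vm_v$, and $m_v$ is the conditional density of column $v$.

An $\epsilon$-net with $\epsilon=n^{-1/(1+\gamma)}$ gives

$$\mathbb E\,\frac{\sup_\xi\ell_v(\xi)}{m_v}\le\exp(L\epsilon^{-\gamma}+n\epsilon)=d^{o(1)},$$

where we used the upper bound on $n$. For each $k$, draw $N$ independent mechanisms $\xi_{k,i}\sim\mu_k$, and define

$$Y_v=\frac1N\sum_{i=1}^N\frac{\ell_v(\xi_{|\mathrm{pa}(v)|,i})}{m_v}.$$

Given the graph and the data, $Y_v$ has mean one and variance at most $\sup_\xi\ell_v(\xi)/(Nm_v)$. Hence $\mathbb E(Y_v-1)^2\le d^{-1/2+o(1)}$. Also $Y_v\ge e^{-2Ln}$. Uniformly in $v$,

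$$\mathbb E[-\log Y_v]\le2\,\mathbb E|Y_v-1|+2Ln\Pr(Y_v<1/2)=o(1).$$

Rounding each $\xi_{k,i}$ to the $n^{-2}$-net changes $\log Y_v$ by at most $1/n$. Therefore some deterministic library gives a joint law of graph and data within KL divergence $o(d)$ of the world's law. That library has prior mass $e^{-o(d)}$, which proves the claim.

**Step 2: Sparsity and homogeneity.** The joint law of the test data and a posterior draw $(G',\eta',w)$ has divergence $\mathrm{KL}(P_X\|Q_X)$ from $Q$. By data processing, an event $E$ has probability at most

$$\frac{\mathrm{KL}(P_X\|Q_X)+\log2}{\log(1/Q(E))}$$

under this law. Events with $Q(E)=e^{-\Omega(d)}$ thus have vanishing probability. Concentration of the edge count now gives condition 2 of Theorem 3.1. Under $Q$, the summands in condition 3 are independent, centered, and bounded given $G'$ and $w$. Hoeffding's inequality therefore gives condition 3.

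**Step 3: Fit.** Let $\ell_0$ and $\ell'$ be the dataset likelihoods under the truth and under the posterior draw. Let $q$ be the simulator's marginal likelihood. The posterior probability that $\ell'<e^{-d}q$ is at most $e^{-d}$.

Fix $\epsilon>0$. For large $d$, some library contains a $2\epsilon$-net of every $\Theta_k$, so

$$q\ge\Gamma_d(G_0)\,e^{-o(d)}N^{-d}e^{-2\epsilon nd}\,\ell_0.$$

There are at most $(d+1)^{\bar kd}$ possible graphs, so $-\log\Gamma_d(G_0)=O_P(d\log d)$. Since $n\gg\log d$,

$$n^{-1}\log(\ell_0/\ell')\le2\epsilon d+o_P(d).$$

The left side is a sum of $d$ empirical means of log-ratios bounded by $2L$. Fixed finite nets, Hoeffding's inequality, and a union bound over the $d^{O(1)}$ choices of a node and its parent sets show that these means are uniformly within $o_P(1)$ of their $P_0$-means. Thus $\mathrm{KL}(P_0\|P_{G',\eta'})\le2\epsilon d+o_P(d)$. Letting $\epsilon\downarrow0$ gives condition 1, and Theorem 3.1 applies. □

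## D PROOFS FOR RANDOM GRAPHS

### D.1 Proof of Corollary 4.2

*Proof.* We use three standard properties of sparse Erdős–Rényi DAGs. A ball of fixed radius is a tree with probability tending to one. Its size has a bounded second moment. Each fixed oriented tree, with any prescribed relative order of labels, occurs as a connected component with a positive limiting density.

**Relatives.** Count each node among its own ancestors. Call two nodes *relatives* if they have a common ancestor, or equivalently if a collider-free path joins them. Let $W_j(v)$ be the ball of radius $j$ in the graph of relatives.

A given path with $m$ edges is collider-free with probability $2^m/(m+1)!$. The expected number of relatives of $v$ beyond skeleton distance $r$ is therefore at most $\sum_{m>r}(2c)^m/(m+1)!$. Together with the second-moment bound, this makes $|W_1(v)|$ uniformly integrable.

It follows that node sets of small density have relative-neighborhoods of small density. So, for fixed $j$ and large $b$, most balls $W_j(v)$ avoid the nodes with more than $b$ relatives, and then have size at most $b^j$. Thus $|W_j(v)|$ is tight. The set $W_j(v)$ is connected in the skeleton, so it induces a tree with probability tending to one.

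**Regularity and anchors.** Iterating the first-moment condition along directed paths gives

$$\mathbb E|X_v|\le L\sum_{m\ge0}\frac{(Lc)^m}{(m+1)!}.$$

This implies A.1(b) after enlarging $L$. Three kinds of connected component supply anchors of every in-degree: isolated nodes, the sink of $1\to3\leftarrow2$, $3\to4$, and the centers of inward stars with at least two leaves. This proves A.3.

**Locality.** Call a node *simple* if all its ancestors have in-degree at most one. An edge into a simple node is reversible, because the whole path from its root can be reversed. An edge into a non-simple node $u$ is compelled in the subgraph on the ancestors of $u$, provided that subgraph is a tree. Indeed, it either belongs to a v-structure or follows one along a directed path.

Suppose that $W_2(v)$ induces a tree. If $v$ is not simple, it is an anchor. Otherwise, its component is the tree of simple descendants of its root, and has no outside parents. In both cases the component is $|W_2(v)|$-local. This proves A.2.

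**Faithfulness.** Let $(u,v,S)$ be a short connection with $|S|\le t$. Remove from $S$ all nodes not connected to $\{u,v\}$ in the graph of relatives restricted to $S\cup\{u,v\}$. The removed variables share no ancestor with the others and are independent of them. The mutual information is unchanged, and the triple remains a short connection.

The remaining nodes lie in $W_{t+2}(v)$, and their ancestors lie in $W_{t+3}(v)$. Except with arbitrarily small probability, the ancestral closure of $W_{t+2}(v)$ is therefore one of finitely many ordered forests. On each of them, the smallest information of a short connection is almost surely positive. This proves A.4.

These arguments also apply if each node keeps at most $\bar k\ge2$ parents. In that case the edge count concentrates by Hoeffding's inequality, as required in Theorem 4.3.

**Equivalence.** Statements 2 and 3 each imply statement 1. Conversely, assume statement 1, and fix a tree type $s$ without outside parents. Suppose that $\nu_{s,o}$ and $\nu_{s,\tilde o}$ are not mutually singular for some admissible $o\ne\tilde o$.

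Given the skeleton, the connected components of this shape have independent orientations and mechanisms. If the tree has $m$ nodes, each orientation has probability at least $1/m!$. Every estimator therefore errs on each such component with probability at least $(1-\|\nu_{s,o}-\nu_{s,\tilde o}\|_{\mathrm{TV}})/m!>0$. There are linearly many such components, which contradicts statement 1.

Hence these laws are pairwise singular and $R_s=0$. Singletons also have $R_s=0$, and all other components cover a negligible set. Lemma A.6 and (4) give $R^\star=o_P(d)$. Theorem 4.1 now gives statements 2 and 3. □

### D.2 Verification for Linear Models with Laplace Noise

With bounded coefficients and scales in a compact subset of $(0,\infty)$, Assumption A.1(a) and the first-moment condition are immediate. Linear acyclic models with independent non-Gaussian noise are identifiable from their distribution (Shimizu et al., 2006), which gives statement 1. It remains to check faithfulness on forests.

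Fix a short connection $(u,v,S)$, its path of one or two edges, and a value $x_S$. Integrating out the branches attached to the path leaves a density proportional to

$$\prod_{j\text{ on the path}}m_j(x_j)\,g_j\Big(x_j-\sum_i b_{ji}x_i\Big),$$

where $i$ ranges over the parents of $j$ on the path. Each $m_j$ is positive. Each $g_j$ is a positive log-concave probability density, since conditioning, marginalization, and convolution preserve log-concavity.

For a collider $z\in S$, factorization in $(x_u,x_v)$ would make $\log g_z$ affine, which is impossible. In the other cases, the path variables form a Markov chain whose transitions have monotone likelihood ratios. Distinct starting values give distinct transition laws, because distinct translates of a probability density cannot be proportional. Each transition therefore maps bounded strictly monotone functions to bounded strictly monotone functions. Hence $\mathbb E_0[\arctan X_v\mid X_u,X_S=x_S]$ is strictly monotone in $X_u$, which proves dependence.

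## E PROOF OF THE LOWER BOUNDS

*Proof of Proposition 5.1.* Let $U$ be the Cauchy distribution function and let $0<\epsilon\le1/2$. Define a deterministic mechanism law $\mu^\beta$. Roots have density $\rho$, and nodes with $k\ge1$ parents have mechanism

$$\eta^\beta(y\mid x)=\rho(y)\Big[1+\frac\epsilon k\sum_{i=1}^k\cos\big(2\pi U(y)-2\pi U(x_i)-\beta\big)\Big].$$

An isolated edge under $\mu^\beta$ has the same distribution as the reversed edge under $\mu^{-\beta}$.

Let $H_d$ consist of $d/6$ isolated edges and $d/6$ copies of $1\to3\leftarrow2$, $3\to4$. Assumptions A.1–A.3 are immediate. For A.4 it suffices to check the short connections inside one copy and inside one isolated edge. Put $Z_j=e^{2\pi iU(X_j)}$. Then

$$\mathbb E_0[Z_3\mid X_1,X_2]=\tfrac\epsilon4e^{i\beta}(Z_1+Z_2),\qquad\mathbb E_0[Z_4\mid X_1,X_2,X_3]=\tfrac\epsilon2e^{i\beta}Z_3.$$

These identities give dependence along all edges and non-collider triples. Conditioning also on $X_4$ multiplies the density by a positive function of $x_3$, which preserves dependence between node 3 and either parent. Given $X_3$, the density of $(X_1,X_2)$ relative to $\rho^{\otimes2}$ is proportional to $1+g(x_1)+g(x_2)$ for a nonconstant $g$, so it does not factorize. Isolated edges are handled like $3\to4$. Thus A.4 holds.

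For $\beta=\pm\pi/2$, the two directions of an isolated edge give different distributions, so $R^\star=0$. For $\beta=0$ they give the same distribution, so $R^\star=d/12$.

**(a)** Use $H_d$ with $\beta=\pm\pi/2$, and fix a true isolated edge $u\to v$. Condition on $\{u,v\}$ being a connected component of the posterior draw. The marginal likelihood factorizes over nodes, and the graph prior is invariant under exchanging $u$ and $v$. The probability of direction $u\to v$ is therefore a function $\psi$ of these two data columns alone, with $\psi(x,y)+\psi(y,x)=1$.

Changing the sign of $\beta$ exchanges the two columns in distribution. In one of the two worlds, each isolated edge is therefore reproduced as a correctly oriented component with probability at most $1/2$. Each failure requires an erroneous pair touching that edge, and one pair touches at most two isolated edges. The expected error is at least $\frac d6\cdot\frac12\cdot\frac12=d/24$.

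**(b)** Use a directed perfect matching with $\beta=\pi/2$, and its reversal with $\beta=-\pi/2$. The two worlds have the same $P_0$, and their graphs are at distance $d/2$. The triangle inequality gives the claim.

**(c)** Relabel $H_d$ uniformly at random, take $\beta=\pi/2$, and choose $\epsilon$ with $C\epsilon\le1/5$. The mutual information between the graph and the dataset is at most

$$n\,\mathbb E\,\mathrm{KL}(P_0\|\rho^{\otimes d})\le nd\epsilon\le\tfrac15d\log d.$$

There are $d!/\big(((d/6)!)^2\,2^{d/6}\big)=\exp((2/3+o(1))\,d\log d)$ equally likely graphs. A ball of radius $d/10$ in $\mathrm{SHD}$ contains at most $(2d^2)^{d/10}$ of them. Fano's inequality bounds the probability of error at most $d/10$ by

$$\frac{1/5}{2/3-1/5}+o(1)=\frac37+o(1).$$

**(d)** Take $\beta=0$. Then $P_0$, and hence $\mathcal E_0$, does not depend on the directions of the isolated edges of $H_d$. Fix $G'\in\mathcal E_0$ and orient every isolated edge so that it disagrees with $G'$. The resulting world has $\mathrm{SHD}(G',G_0)\ge d/6=2R^\star$. □
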